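\documentclass[12pt]{revtex4}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\begin{document}

\title{Sharp convergence rates for geodesic acceleration under a small-curvature assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Transtrum and Sethna proved that adding geodesic acceleration to the Levenberg-Marquardt algorithm preserves its global convergence. We prove that, with a suitable step control, it also improves the rate, and we determine by how much. Our basic assumption bounds only the part of the second derivative of the residuals that a bounded parameter correction cannot cancel. Under this assumption alone, iterating the correction finds a point with small gradient in a number of Jacobian evaluations that is independent of the sizes of the first and second derivatives. With $p-1$ corrections per step, the size $\kappa$ of the second derivative enters as $\kappa^{2/(2p+1)}$. This is $\kappa^{2/3}$ for Levenberg-Marquardt and $\kappa^{2/5}$ for geodesic acceleration, whereas the best previous general bounds are linear in $\kappa$. A two-parameter example shows that these exponents are sharp under the ratio test, whatever the damping rule, and that geodesic acceleration is polynomially faster there than every descent method built from Levenberg-Marquardt steps.
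\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Let $r:\mathbf{R}^N\to\mathbf{R}^M$ be a twice continuously differentiable vector of residuals. We study the minimization of the cost
\begin{equation}
C(\theta)=\tfrac12|r(\theta)|^2
\end{equation}
from a starting point $\theta_0$. We write $J$ for the Jacobian, $K[u,u]\in\mathbf{R}^M$ for the second derivative of $r$ in the direction $u$, $g=J^Tr$ for the gradient, and $R=|r(\theta_0)|$.

The standard method for this problem is the Levenberg-Marquardt algorithm\cite{Levenberg,Marquardt,NW}, whose step is
\begin{equation}
\label{eq:LM}
v=-(J^TJ+\lambda I)^{-1}g
\end{equation}
for a damping parameter $\lambda$. Suitable versions reach $|g|\le\epsilon$ in $O(\epsilon^{-2})$ iterations\cite{Ueda,Bergou,MOT,MT}. If $|K[u,u]|\le\kappa$ for unit vectors $u$, the best known leading term is $\kappa R^3/\epsilon^2$. For a rescaled measure of stationarity this order goes back to Nesterov\cite{Nesterov}, and Yudin and Gasnikov\cite{YG} have shown that it is optimal when $\kappa$ is all that is known about the model. It is a poor guide, however, when the cost has a narrow curved canyon. There $\kappa$ is inversely proportional to the width of the canyon, even if the canyon is short and bends gently.

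Geodesic acceleration\cite{TMS2010,TMS2011,TSimprove} is a second order correction to Eq.~(\ref{eq:LM}) designed for such canyons. Transtrum and Sethna\cite{TS} proved that a trust region method with this correction satisfies $\liminf|g_k|=0$. They assume that $J$ and $K$ are bounded, that $g$ is Lipschitz, and that every corrected step sufficiently decreases the Gauss-Newton model, a condition their algorithm does not enforce. They also argue, outside the theorem, that the relevant quantity is not $K$ but its component normal to the model graph, which is often far smaller. Corrections of higher order have since been developed by Brooks\cite{Brooks} and by Liu and Zhang\cite{LZ}. As far as we know, the evidence that any of these corrections shortens the passage through a canyon has been numerical or heuristic.

In this paper we strengthen the theorem of reference~\cite{TS} to a sharp quantitative one. We obtain geodesic acceleration as the case $p=2$ of a family of steps of order $p$ that share one Jacobian (section~\ref{sec:derivation}). We then turn the small-curvature approximation into a precise assumption, with a bound $\omega$ on the acceleration and a bound $\kappa_\perp$ on what remains of $K$ (section~\ref{sec:convergence}). With $L=\omega\epsilon+\kappa_\perp R$, a method that knows none of these constants reaches $|g|\le\epsilon$ in
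\begin{equation}
O\left(\frac{LR^2}{\epsilon^2}\left(1+\frac{\kappa^2\epsilon^2}{L^3}\right)^{1/(2p+1)}\right)
\end{equation}
iterations, up to an additive double logarithm. No model decrease is assumed, and $\liminf$ is improved to $\lim$. For $p=\infty$ the iteration count requires no bound on $J$ or $K$ at all. We prove that the exponent of $\kappa$ is sharp for every $p$, and that the runs covered by the earlier theorem cannot attain the rate for $p=2$ (section~\ref{sec:lower}). Finally we discuss the assumption and related methods (section~\ref{sec:smallcurvature}).

\section{Derivation}
\label{sec:derivation}

Fix a point $\theta$ with $g\ne0$, and let $r$, $J$ and $K$ without arguments be evaluated there. Norms $|\cdot|$ are Euclidean or operator norms. A fixed scaling matrix in the damping term can be absorbed into the parameters, so we omit it. For $\lambda>0$ put
\begin{equation}
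B=(J^TJ+\lambda I)^{-1}J^T,\qquad P=I-JB .
\end{equation}
The singular value decomposition of $J$ shows that $P$ is symmetric and that
\begin{equation}
\label{eq:svd}
|B|\le\frac{1}{2\sqrt\lambda},\quad |BJ|\le1,\quad 0\preceq P\preceq I,\quad J^TP=\lambda B,\quad |J^TPy|\le|J^Ty|
\end{equation}
for all $y\in\mathbf{R}^M$. The Levenberg-Marquardt step is $v=-Br$. Throughout we write
\[
h=|v|,\qquad \tau=\lambda h,\qquad m(s)=\tfrac12|r+Js|^2 .
\]
Since $r+Jv=Pr$ and $J^TPr=-\lambda v$, the number $\tau$ is the norm of the gradient of the model $m$ at $v$. As $\lambda$ increases from $0$ to $\infty$, $h$ decreases to $0$ and $\tau$ increases from $0$ to $|g|$, both continuously and strictly. Moreover
\begin{equation}
\label{eq:pred}
m(0)-m(v)=\tau h+\tfrac12|Jv|^2,\qquad \tau h\le\tfrac14|r|^2 .
\end{equation}

The step $v$ ignores the remainder
\[
E(s)=r(\theta+s)-r-Js .
\]
Suppose that we have a guess $\xi$ for it. The minimizer of $|r+\xi+Js|^2+\lambda|s|^2$ is $s=-B(r+\xi)$. We call $\hat r=P(r+\xi)$ the predicted residual and $z=E(s)-\xi$ the defect. They satisfy the exact relations
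\begin{equation}
\label{eq:exact}
r(\theta+s)=\hat r+z,\qquad J^T\hat r=-\lambda s .
\end{equation}
The guess $\xi=0$ returns $v$. The guess $\xi=\frac12K[v,v]$ returns the geodesically accelerated step of reference~\cite{TS},
\begin{equation}
\label{eq:GA}
s=v-\tfrac12BK[v,v].
\end{equation}
We may also use the remainder at the previous candidate as the guess:
\begin{equation}
\label{eq:chord}
s_0=0,\qquad s_{i+1}=-B\bigl(r+E(s_i)\bigr).
\end{equation}
We call $s_i$ the step of order $i$. Its defect is $z_i=E(s_i)-E(s_{i-1})$, and $s_{i+1}-s_i=-Bz_i$. Here $s_1=v$, and $s_2$ is Eq.~(\ref{eq:GA}) with $\frac12K[v,v]$ replaced by the finite difference $E(v)$. The two forms of geodesic acceleration coincide when $r$ is quadratic. Each further order costs one evaluation of $r$ and no new Jacobian or factorization.

The following rough balance motivates our exponents. In a canyon the defect of order $p$ has size $\kappa h^{p+1}$ and is nearly orthogonal to the predicted residual. It therefore raises the cost by about $\kappa^2h^{2p+2}$, while moving along the canyon gains an amount proportional to $h$. These agree at $h\sim\kappa^{-2/(2p+1)}$. The next two sections prove upper and lower bounds of this order.

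\section{Convergence}
\label{sec:convergence}

Let $S=\{\theta: C(\theta)\le C(\theta_0)\}$. Given $\omega\ge0$, let $U$ be the set of points at distance less than $1/\omega$ from $S$, with $U=\mathbf{R}^N$ if $\omega=0$.

\textbf{Assumption A (small curvature)}

There are constants $\omega,\kappa_\perp\ge0$, not both zero, such that at every point of $U$ and for every unit vector $u$ there is an $a\in\mathbf{R}^N$ with
\begin{equation}
|a|\le\omega,\qquad |K[u,u]+Ja|\le\kappa_\perp .
\end{equation}

\textbf{Assumption B}

On $U$ we have $|J|^2\le\beta$, and $|K[u,u]|\le\kappa$ for every unit vector $u$.

Assumption B consists of the derivative bounds of reference~\cite{TS}. It implies Assumption A with $a=0$ and $\kappa_\perp=\kappa$, so Assumption A is not an extra restriction. Its purpose is that $\omega$ and $\kappa_\perp$ can stay fixed while $\beta$ and $\kappa$ grow without bound.

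Our step control differs from that of reference~\cite{TS} in two main respects. First, we compare the decrease achieved by the corrected step $s$ with the decrease predicted for the \emph{uncorrected} step,
\begin{equation}
\rho=\frac{C(\theta)-C(\theta+s)}{m(0)-m(v)},
\end{equation}
and we require $\rho\ge\frac14$. Second, we never reduce the model gradient $\tau$ far below the tolerance $\epsilon$. For this we use the levels
\[
\tau_j=\epsilon-2\gamma_j,\qquad \gamma_j=2^{-j-2}\epsilon,\qquad j=0,1,2,\dots,
\]
which satisfy $\tau_0=\epsilon/2$ and $\tau_{j+1}=\tau_j+\gamma_j$.

\textbf{Algorithm 1}

Given $\theta=\theta_0$, $\epsilon>0$ and $p\in\{1,2,\dots,\infty\}$, set $\Delta=\infty$ and $j=0$. While $|g|>\epsilon$, perform the following trial.
\begin{enumerate}
\item Choose $\lambda$ so that $\tau=\tau_j$. If $j\ge1$ and $h>h_{\rm old}/4$, set $j=0$ and choose $\lambda$ so that $\tau=\tau_0$. The value of $j$ at this point is the \emph{index} of the trial.
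\item If $h>\Delta$, increase $\lambda$ until $h=\Delta$, and call the trial \emph{truncated}.
\item For $i=1,2,\dots$, evaluate $r(\theta+s_i)$. If $i=p$ or $|J^Tz_i|\le\gamma_j$, set $s=s_i$ and go to step 4. Otherwise, if $|s_{i+1}-s_i|>\frac12|s_i-s_{i-1}|$, reject the trial and go to step 5.
\item Accept the trial if $\rho\ge\frac14$, and reject it otherwise.
\item After a rejection, set $\Delta=h/4$ and $j=0$. After an acceptance, replace $\theta$ by $\theta+s$. If the accepted trial was truncated, double $\Delta$. If it was not, set $h_{\rm old}=h$ and increase $j$ by one.
\end{enumerate}

In the \emph{analytic variant}, step 3 instead computes $s$ from Eq.~(\ref{eq:GA}) and rejects the trial if $|s-v|>h/2$. This is the safeguard of reference~\cite{TS} with $\alpha=1$.

The choices of $\lambda$ are scalar equations and need no evaluations of $r$. All iterates lie in $S$, and every accepted step has $|s|\le2h$. A trial of index $j\ge1$ directly follows an accepted untruncated trial of index $j-1$. It has $h\le h_{\rm old}/4\le\Delta/4$, so it is untruncated. Together with Eq.~(\ref{eq:pred}), this shows that every trial satisfies
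\begin{equation}
\label{eq:basic}
\tau\ge\epsilon/2,\qquad h\le4^{-j}R^2/(2\epsilon).
\end{equation}

Step 3 is finite even when $p=\infty$. To see this, put $X=|J|^2R^2/\epsilon^2$, so that $\epsilon<|g|\le\sqrt X\epsilon$ and $|J|^2h\le4^{-j}X\epsilon/2$. If $j\ge1$, then $\epsilon<|g|\le|J|^2h+\tau_j$ gives $2^j<X$. The same holds for $j=0$, so $\gamma_j>\epsilon/(4X)$. Since $J^Tz_i=-(J^TJ+\lambda I)(s_{i+1}-s_i)$, the loop passes from $i$ to $i+1$ only if
\[
\frac{\epsilon}{4X}<|J^Tz_i|\le2^{-i}\bigl(|J|^2h+\tau\bigr)\le2^{1-i}X\epsilon .
\]
Hence the number of residual evaluations in a trial is at most
\begin{equation}
\label{eq:inner}
\min\left(p,\ 4+2\log_2\frac{|J|^2R^2}{\epsilon^2}\right).
\end{equation}

We now prove three lemmas. In them Assumption A is in force, and so is Assumption B when $p<\infty$. We use the seminorms
\[
\|y\|_{\theta'}=\omega|J(\theta')^Ty|+\kappa_\perp|y|,\qquad y\in\mathbf{R}^M,
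\]
and we omit the subscript at the current point $\theta$.

\textbf{Lemma 1}

Let $\theta\in S$, $\omega\ell\le\frac12$ and $|s|,|s'|\le\ell$. Then for all $y\in\mathbf{R}^M$,
\begin{gather}
\tfrac12\|y\|\le\|y\|_{\theta+s}\le2\|y\|,\qquad |(J(\theta+s)-J)^Ty|\le2|s|\,\|y\|, \label{eq:L1a}\\
|y\cdot E(s)|\le|s|^2\|y\|,\qquad |y\cdot(E(s)-E(s'))|\le2\ell\,|s-s'|\,\|y\|. \label{eq:L1b}
\end{gather}
Under Assumption B we also have $|E(s)-E(s')|\le\kappa\ell|s-s'|$.

\textbf{Proof}

The scalar function $y\cdot r$ has gradient $J^Ty$. At a point $\theta'\in U$ and for a unit vector $u$,
\[
|y\cdot K[u,u]|=\bigl|y\cdot(K[u,u]+Ja)-a\cdot J^Ty\bigr|\le\|y\|_{\theta'} .
\]
The Hessian of $y\cdot r$ is symmetric, so its norm is at most $\|y\|_{\theta'}$. The Lipschitz function $f(t)=\|y\|_{\theta+ts}$ therefore satisfies $|f'|\le\omega|s|f\le f/2$ almost everywhere on $[0,1]$. Gronwall's inequality and $e^{1/2}<2$ give the first claim, and integrating the Hessian along the segment gives the second. The derivative of $E$ at $s$ is $J(\theta+s)-J$, so one more integration gives Eq.~(\ref{eq:L1b}). Under Assumption B the Hessian of $y\cdot r$ has norm at most $\kappa|y|$. Hence $|J(\theta+s)-J|\le\kappa|s|$, and the last claim follows. $\square$

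To state the remaining lemmas, define
\begin{equation}
L=\omega\epsilon+\kappa_\perp R,\qquad q=\frac{Lh}{\epsilon},\qquad \chi=\frac{\kappa^2\epsilon^2}{L^3},\qquad \bar q=2^{-11}(1+\chi)^{-1/(2p+1)},
\end{equation}
with $\bar q=2^{-11}$ when $p=\infty$.

\textbf{Lemma 2}

Every trial with $q\le\bar q$ is accepted. Its step $s$, guess $\xi$ and defect $z$ satisfy, for all $y$,
\begin{equation}
\label{eq:L2}
|s-v|\le4qh,\quad |y\cdot z|\le8h^2\|y\|,\quad |P\xi|\le4q\sqrt{\tau h},\quad |z|^2\le\tfrac12\tau h .
\end{equation}
If $p<\infty$, then also $|z|\le2\kappa h^2$.

\textbf{Proof}

By Eqs.~(\ref{eq:pred}) and (\ref{eq:basic}), $1/\sqrt\lambda=\sqrt{\tau h}/\tau\le R/\epsilon$. Therefore
\begin{equation}
\label{eq:key}
\omega+\kappa_\perp/\sqrt\lambda\le L/\epsilon .
\end{equation}
With Eq.~(\ref{eq:svd}) this gives $\|B^Te\|\le L/\epsilon$ and $\|Pe'\|\le\sqrt\lambda L/\epsilon$ for unit vectors $e\in\mathbf{R}^N$ and $e'\in\mathbf{R}^M$. Consequently, if a vector $w$ satisfies $|y\cdot w|\le b\|y\|$ for all $y$, then
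\begin{equation}
\label{eq:dual}
|Bw|\le bL/\epsilon,\qquad |Pw|\le b\sqrt\lambda L/\epsilon .
\end{equation}

Since $\omega h\le q$, Lemma 1 applies with $\ell=2h$. If $|s_{i-1}|,|s_i|\le2h$, then Eqs.~(\ref{eq:L1b}) and (\ref{eq:dual}) give
\[
|s_{i+1}-v|=|BE(s_i)|\le4qh,\qquad |s_{i+1}-s_i|=|Bz_i|\le4q|s_i-s_{i-1}| .
\]
By induction these bounds hold for all $i\ge1$, so step 3 does not reject the trial. Under Assumption B we obtain in addition
\begin{equation}
\label{eq:defect}
|z_i|\le2\kappa h\,|s_i-s_{i-1}|\le2\kappa h^2(4q)^{i-1}.
\end{equation}
The step is $s=s_i$ for some $i$, with $\xi=E(s_{i-1})$. Eq.~(\ref{eq:L1b}) gives $|y\cdot\xi|\le4h^2\|y\|$ and $|y\cdot z|\le8h^2\|y\|$, and Eq.~(\ref{eq:dual}) then gives the bound on $|P\xi|$.

We bound $|z|^2$ separately for the two ways of leaving step 3. If $i=p$, then Eq.~(\ref{eq:defect}) and the identity $\kappa^2h^3=\chi q^3\epsilon$ give
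\[
|z|^2\le\tfrac1{16}\chi(4q)^{2p+1}\epsilon h\le\tfrac1{16}\epsilon h\le\tfrac12\tau h .
\]
Otherwise $|J^Tz|\le\gamma_j\le\epsilon/4$. Taking $y=z$ and using Eq.~(\ref{eq:key}), we get
\[
|z|^2\le8h^2\bigl(\omega\epsilon/4+\kappa_\perp|z|\bigr)\le4q\,\tau h+8q\sqrt{\tau h}\,|z| .
\]
Thus $|z|\le(8q+2\sqrt q)\sqrt{\tau h}$, and again $|z|^2\le\frac12\tau h$.

It remains to check the ratio. By Eq.~(\ref{eq:svd}) and $\tau\ge\epsilon/2$,
\[
\|P^2r\|\le\|Pr\|\le\omega\tau+\kappa_\perp R\le2\tau L/\epsilon .
\]
Since $r(\theta+s)=Pr+P\xi+z$ and $m(v)=\frac12|Pr|^2$,
\begin{align*}
C(\theta+s)-m(v)&\le|P^2r\cdot\xi|+|Pr\cdot z|+|P\xi|^2+|z|^2\\
&\le\left(24q+16q^2+\tfrac12\right)\tau h\le\tfrac34\tau h .
\end{align*}
As $m(0)-m(v)\ge\tau h$, we conclude that $\rho\ge\frac14$. $\square$

In a narrow canyon a small model gradient does not imply a small true gradient, because the defect is multiplied by a large Jacobian. The rising levels $\tau_j$ deal with this by forcing the last steps to shrink quadratically.

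\textbf{Lemma 3}

Consider an untruncated trial of index $j$ with $q\le\bar q$ and $\sigma:=2^{j+11}q\le1$. The algorithm stops after this trial if $p=\infty$, or if $p<\infty$ and $\sigma^2\sqrt\beta\,\kappa\epsilon/L^2\le1$. If it does not stop, the next trial is untruncated, has index $j+1$, and satisfies $h_+\le h/4$ and $\sigma_+\le\sigma^2/2$.

\textbf{Proof}

The trial is accepted by Lemma 2. A subscript $+$ will denote quantities at $\theta+s$. We have $\tau=\tau_j<\epsilon$ and $Lh=q\epsilon\le2^{-9}\gamma_j$. By Eqs.~(\ref{eq:pred}), (\ref{eq:exact}) and (\ref{eq:L2}),
\[
|\hat r|\le2R,\qquad |J^T\hat r|=\lambda|s|\le\tau_j+4q\epsilon\le2\epsilon .
\]
Hence $\|\hat r\|\le2L$, and Eq.~(\ref{eq:L1a}) gives
\begin{equation}
\label{eq:drift}
|J_+^T\hat r|\le\tau_j+4q\epsilon+8Lh\le\tau_j+\gamma_j/2 .
\end{equation}
Now $g_+=J_+^T\hat r+J_+^Tz$ and $\epsilon=\tau_j+2\gamma_j$. So the algorithm stops provided that $|J_+^Tz|\le\frac32\gamma_j$. If $p=\infty$, then $|J^Tz|\le\gamma_j$ and $|z|\le R$. This gives $\|z\|\le L$ and $|J_+^Tz|\le\gamma_j+4Lh\le\frac32\gamma_j$. If $p<\infty$, then
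\[
|J_+^Tz|\le2\sqrt\beta\,\kappa h^2=2^{-2j-21}\epsilon\cdot\sigma^2\sqrt\beta\,\kappa\epsilon/L^2,
\]
which is at most $\gamma_j$ under the stated condition.

Suppose that the algorithm continues. Let $v_+$ be the Levenberg-Marquardt step at $\theta+s$ with level $\tau_{j+1}$, and put
\[
w=(r_++J_+v_+)-\hat r=z+J_+v_+ .
\]
Using $J_+^T(r_++J_+v_+)=-\lambda_+v_+$ and Eq.~(\ref{eq:drift}), we find
\[
0\le|w|^2=w\cdot z+v_+\cdot J_+^Tw\le w\cdot z-\tau_{j+1}h_++(\tau_j+\gamma_j/2)h_+=w\cdot z-\tfrac12\gamma_jh_+ .
\]
Also $|w|\le3R$ and $|J_+^Tw|\le2\epsilon$, so $\|w\|\le2\|w\|_{\theta+s}\le6L$. By Eq.~(\ref{eq:L2}), $w\cdot z\le48Lh^2$. Therefore
\[
h_+\le96Lh^2/\gamma_j=\tfrac3{16}\sigma h\le\tfrac14\sigma h .
\]
Step 1 thus keeps the index $j+1$, the trial is untruncated, and $\sigma_+=2\sigma h_+/h\le\sigma^2/2$. $\square$

We can now prove the main result. In it $c$ denotes an absolute constant, independent in particular of $p$, $N$ and $M$.

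\textbf{Theorem 1}

Suppose that Assumption A holds, and let $L=\omega\epsilon+\kappa_\perp R$. Each trial of Algorithm 1 uses at most one new Jacobian, and its residual evaluations are bounded by Eq.~(\ref{eq:inner}).

(a) If $p=\infty$, the algorithm reaches $|g|\le\epsilon$ within $1+cLR^2/\epsilon^2$ trials.

(b) If $p<\infty$ and Assumption B holds, it reaches $|g|\le\epsilon$ within
\begin{equation}
\label{eq:main}
c\,\frac{LR^2}{\epsilon^2}\left(1+\frac{\kappa^2\epsilon^2}{L^3}\right)^{1/(2p+1)}+c\log\log\left(16+\frac{\sqrt\beta\,\kappa\epsilon}{L^2}\right)
\end{equation}
trials.

(c) Under Assumption B, the analytic variant obeys the bound (\ref{eq:main}) with $p=1$. If moreover $K[u,u]$ is $\kappa'$-Lipschitz on $U$ for every unit vector $u$, it obeys that bound with $p=2$ and with $\kappa$ replaced by $\kappa+\kappa'\epsilon/L$.

(d) Let any of these versions be restarted from its last point, with half the tolerance, whenever it stops. Under Assumption B, either some iterate has $g=0$, or the whole sequence of iterates satisfies $\lim_{k\to\infty}|g_k|=0$.

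\textbf{Proof}

We prove (a) and (b) together by bounding the length of any finite initial sequence of trials. Put $\bar h=\bar q\epsilon/L$ and $T=R^2/(\epsilon\bar h)=LR^2/(\bar q\epsilon^2)$. By Lemma 2 a rejected trial has $h>\bar h$, so $\Delta>\bar h/4$ at all times.

Call an accepted trial \emph{long} if $h>\bar h/4$. Every accepted truncated trial is long. A long trial decreases $C$ by at least $\tau h/4\ge\epsilon\bar h/32$. Since $C(\theta_0)=R^2/2$, the number $n_L$ of long trials is at most $16T$.

Suppose that there are $n_R\ge1$ rejections. The first leaves $\Delta\le R^2/(8\epsilon)$ by Eq.~(\ref{eq:basic}). Each later one divides $\Delta$ by at least four, and only long trials double it. Hence
\[
\bar h/4<4^{-n_R}2^{n_L}R^2/(2\epsilon),
\]
which gives $n_R\le n_L/2+\log_4(2T)\le9T$.

The accepted untruncated trials fall into \emph{blocks}, namely maximal sequences of consecutive such trials with indices $0,1,2,\dots$. Within a block, $h$ falls by a factor of at least four at each trial. If a block contains $n$ long trials, they therefore have the indices $0,\dots,n-1$. Its trial of index $2n$, if there is one, has $q\le4^{-n}\bar q$ and satisfies the hypotheses of Lemma 3. By that lemma so does every later trial, and the block is the last one.

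Thus every block has at most twice as many trials as long trials, except for $n_E$ final trials to which Lemma 3 applies. If $p=\infty$, then $n_E\le1$. If $p<\infty$, the successive final trials have $\sigma\le2^{1-2^l}$ for $l=0,1,\dots$. The stopping condition of Lemma 3 then gives
\[
n_E\le1+\log_2\log_2\bigl(4+4\sqrt\beta\,\kappa\epsilon/L^2\bigr).
\]
The total number of trials is at most $2n_L+n_R+n_E\le41T+n_E$. This proves (a) and (b).

For (c), take $\xi=\frac12K[v,v]$ and $q\le2^{-11}$. The proof of Lemma 1 gives $|y\cdot\xi|\le\frac12h^2\|y\|$. Hence $|s-v|\le qh/2$ by Eq.~(\ref{eq:dual}), the safeguard is passed, and the first three bounds of Eq.~(\ref{eq:L2}) follow as before. Furthermore,
\[
|z|\le\tfrac12\kappa\bigl(|s|^2+h^2\bigr)\le2\kappa h^2,
\]
which is Eq.~(\ref{eq:defect}) with $i=1$. If $K$ is Lipschitz as stated, then
\[
|z|\le|E(s)-E(v)|+|E(v)-\xi|\le\kappa qh^2+\tfrac16\kappa'h^3\le2(\kappa+\kappa'\epsilon/L)h^2\cdot4q,
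\]
which is Eq.~(\ref{eq:defect}) with $i=2$ and the enlarged $\kappa$. The rest of the proof of (b), including Lemmas 2 and 3, uses only these estimates and Eq.~(\ref{eq:exact}).

For (d) we use the standard argument for trust region methods\cite{NW}. The assumptions persist at each restart because the level set only shrinks. Suppose that no iterate has $g=0$. Every stage terminates, so the successive iterates $\theta_k$ satisfy $\liminf|g_k|=0$. The step $v$ minimizes $m$ over the ball of radius $h$, and comparison with a step along $-g$ gives
\[
m(0)-m(v)\ge\tfrac12|g|\min(h,|g|/\beta).
\]
Fix $\delta>0$ and let $\mathcal I=\{k:|g_k|>\delta\}$. Each step with $k\in\mathcal I$ decreases $C$ by at least $\frac18\delta\min(h_k,\delta/\beta)$, so $\sum_{k\in\mathcal I}h_k<\infty$. For $k\in\mathcal I$, let $l$ be the first later index outside $\mathcal I$. Then
\[
|\theta_l-\theta_k|\le2\sum_{i\in\mathcal I,\ i\ge k}h_i,
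\]
which tends to zero as $k\to\infty$. For large $k$ the segment between these points lies in $U$, and so $|g_k-g_l|\le(\beta+\kappa R)|\theta_l-\theta_k|$. Hence $\limsup|g_k|\le\delta$ for every $\delta>0$. $\square$

If the derivative bounds hold everywhere, we may take $\omega=0$ and $\kappa_\perp=\kappa$. Then $\chi=\epsilon^2/(\kappa R^3)$, and the first term of Eq.~(\ref{eq:main}) is at most $c(1+\kappa R^3/\epsilon^2)$ for every $p$. The theorem thus contains the known optimal leading term. When $\omega$, $\kappa_\perp$, $R$ and $\epsilon$ are fixed, it replaces the linear dependence on $\kappa$ by $\kappa^{2/(2p+1)}$, and part (a) removes it.

\section{Lower bounds in a narrow canyon}
\label{sec:lower}

For $A\ge100$ and $\theta=(x,y)\in\mathbf{R}^2$, consider
\begin{equation}
\label{eq:example}
r=(r_1,r_2)=(x,\ A\phi),\qquad \phi=y+Q(x,y),\qquad Q(x,y)=\frac{x(x+y)}{100}.
\end{equation}
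We start on the floor of the canyon at $\theta_0=(1,-1/101)$, so that $R=1$. The residuals are quadratic. Hence $E(s)=(0,AQ(s))$, and $s_2$ is exactly the step of Eq.~(\ref{eq:GA}). Note that $|Q(s)|\le0.015|s|^2$.

On $S$ we have $|x|\le1$ and $|\phi|\le0.01$, which imply $|y|\le0.021$. The partial derivatives of $\phi$ then satisfy
\begin{equation}
\label{eq:slope}
0.99\le\phi_y\le1.01,\qquad |t|\le0.021,\quad\text{where } t=\phi_x/\phi_y .
\end{equation}
In particular $J$ is invertible on $S$, so in this section we also allow $\lambda=0$.

Take $\omega=1$. On $U$ we have $|x|,|y|<2$, and the vector $a=(0,-2Q(u)/\phi_y)$ cancels $K[u,u]$ exactly. So Assumptions A and B hold with $\kappa_\perp=0$, $\kappa=A$ and $\beta=2A^2$, and $\kappa'=0$. For $\epsilon=\frac14$, Theorem 1 gives $O(A^{2/(2p+1)}+\log\log A)$ trials for finite $p$, and $O(1)$ trials for $p=\infty$. To obtain lower bounds, we show that no choice of damping makes the defect smaller than its nominal order.

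\textbf{Lemma 4}

For the model (\ref{eq:example}), let $\theta\in S$, $\lambda\ge0$ and $i\ge1$. Then $h\le1.01$ and $|s_i-v|\le0.02h$. If $h\ge100/A$, then also
\begin{gather}
r_2(\theta)^2\le4\bigl(m(0)-m(v)\bigr)+2/A^2, \label{eq:L4a}\\
|E(s_i)|\ge Ah^2/200, \label{eq:L4b}\\
|r_2(\theta+s_i)|\ge Ah(h/200)^i-1/A. \label{eq:L4c}
\end{gather}

\textbf{Proof}

For a real number $e$, let $d=-B(0,Ae)^T$. Its normal equations are
\[
(1+\lambda)d_x+A^2\phi_x(e+\nabla\phi\cdot d)=0,\qquad \lambda d_y+A^2\phi_y(e+\nabla\phi\cdot d)=0 .
\]
They give
\[
d_x=\frac{\lambda t}{1+\lambda}\,d_y,\qquad e=-d_y\left[\phi_y\left(1+\frac{\lambda t^2}{1+\lambda}\right)+\frac{\lambda}{A^2\phi_y}\right].
\]
By Eq.~(\ref{eq:slope}),
\begin{equation}
\label{eq:d}
|d_x|\le0.021|d_y|,\qquad |d|\le1.02|e|,\qquad\text{and}\quad |d_y|\ge0.9|e|\ \text{ if }\lambda\le A .
\end{equation}
The length $h$ is largest at $\lambda=0$, where $v=(-x,\,tx-\phi/\phi_y)$. So $h\le1.01$. If $|s_i|\le1.02h$, then
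\[
|s_{i+1}-v|\le1.02|Q(s_i)|\le1.02\cdot0.015\,(1.02h)^2\le0.02h .
\]
The first claim follows by induction.

Now let $h\ge100/A$. Since $|Jv|=|(I-P)r|\le1$, we have $A\phi_y|tv_x+v_y|\le1$. Hence $|v_y|\le0.04h$ and $|v_x|\ge0.999h$. The vector $b=r+Jv$ satisfies $|b|\le1$ and $J^Tb=-\lambda v$, that is,
\[
b_1=-\lambda(v_x-tv_y),\qquad A\phi_yb_2=-\lambda v_y .
\]
The first equation gives $\lambda h\le1.01$, and so $\lambda\le A$. The second then gives $|b_2|\le1/A$. Thus $r_2(\theta)^2\le2|Jv|^2+2/A^2$, and Eq.~(\ref{eq:L4a}) follows from Eq.~(\ref{eq:pred}).

Every point $s$ within $0.02h$ of $v$ has $0.97h\le|s_x|\le1.02h$ and $|s_y|\le0.06h$. It therefore has $|Q(s)|\ge h^2/200$, which proves Eq.~(\ref{eq:L4b}).

Write $z_i=(0,Ae_i)$ with $e_i=Q(s_i)-Q(s_{i-1})$, so that $|e_1|\ge h^2/200$. Let $d=s_{i+1}-s_i=-Bz_i$, and let $\bar s$ be the midpoint of $s_i$ and $s_{i+1}$. Since $Q$ is quadratic,
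\[
100\,e_{i+1}=(2\bar s_x+\bar s_y)d_x+\bar s_xd_y .
\]
By Eq.~(\ref{eq:d}),
\[
100\,|e_{i+1}|\ge(0.97-2.1\cdot0.021)\,h\cdot0.9|e_i|\ge\tfrac12h|e_i| .
\]
Hence $|e_i|\ge h(h/200)^i$. Finally, the second component of $J^T\hat r=-\lambda s_i$ gives $|\hat r_2|\le0.06\lambda h/(A\phi_y)\le1/A$. As $r(\theta+s_i)=\hat r+z_i$, this proves Eq.~(\ref{eq:L4c}). $\square$

\textbf{Theorem 2}

For the model (\ref{eq:example}), let $\theta_0,\theta_1,\dots,\theta_n$ be points of $S$ with $|g(\theta_n)|\le\frac14$. Suppose that each is obtained from the previous one by a step of order at most $p<\infty$, with an arbitrary damping $\lambda_k\ge0$.

(a) In all cases, $n\ge10^{-3}A^{1/(p+1)}$.

(b) If every step has $\rho\ge\eta$ for some $\eta\in(0,1]$, then $n\ge10^{-3}(\eta A^2)^{1/(2p+1)}$.

(c) If every step $s$ has $m(s)\le m(0)$, then $n\ge10^{-3}A^{1/2}$.

\textbf{Proof}

All three bounds are at most $10^{-3}A$, so we may assume that $n<10^{-3}A$. The components of the gradient satisfy $x=g_x-tg_y$, so $|x_n|\le0.26$. Step $k$ has length at most $1.02h_k$, and hence $\sum_kh_k\ge0.7$. Let $\mathcal L$ be the set of $k$ with $h_k\ge100/A$. The other steps contribute less than $0.1$ to this sum, so
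\begin{equation}
\label{eq:travel}
\sum_{k\in\mathcal L}h_k\ge\tfrac12 .
\end{equation}
Put $w_k=|r_2(\theta_k)|\le1$. By Eq.~(\ref{eq:L4c}) and $h_k<200$,
\begin{equation}
\label{eq:wall}
200^{-p}Ah_k^{p+1}\le w_{k+1}+1/A\qquad(k\in\mathcal L).
\end{equation}
The right side is at most $2$, so $h_k\le200A^{-1/(p+1)}$. With Eq.~(\ref{eq:travel}) this proves (a).

In case (c), $|E(s)|\le|r(\theta+s)|+|r+Js|\le2$. So Eq.~(\ref{eq:L4b}) gives $h_k\le20A^{-1/2}$ for $k\in\mathcal L$, and Eq.~(\ref{eq:travel}) proves the claim.

In case (b), let $D_k=C(\theta_k)-C(\theta_{k+1})$. These numbers are nonnegative and sum to at most $\frac12$. Let $k<l$ be consecutive elements of $\mathcal L$. Each step strictly between them changes $x^2$ by at most $204/A$. Using $w^2=2C-x^2$, and then Eq.~(\ref{eq:L4a}) at $\theta_l$, we obtain
\[
w_{k+1}^2\le w_l^2+\sum_{k<i<l}\left(2D_i+\frac{204}{A}\right)\le\sum_{k<i\le l}\left(\frac{4D_i}{\eta}+\frac{204}{A}\right).
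\]
For the last element of $\mathcal L$ we use $w_{k+1}^2\le1$. Summing gives
\[
\sum_{k\in\mathcal L}w_{k+1}^2\le1+\frac2\eta+\frac{204n}{A}\le\frac4\eta .
\]
By Eq.~(\ref{eq:travel}), H\"older's inequality and Eq.~(\ref{eq:wall}),
\[
\frac{A^2}{200^{2p}\,2^{2p+2}\,n^{2p+1}}\le\frac{A^2}{200^{2p}}\sum_{k\in\mathcal L}h_k^{2p+2}\le\frac8\eta+\frac{2n}{A^2}\le\frac9\eta .
\]
Therefore $n^{2p+1}\ge\eta A^2/400^{2p+1}$, which proves (b). $\square$

Part (b) shows that the exponent in Theorem 1 is sharp. For each fixed $p$, Algorithm 1 takes $\Theta(A^{2/(2p+1)})$ trials on this model, and no damping rule that respects the ratio test improves the exponent.

Part (a) needs no ratio test. Every descent method made of the steps (\ref{eq:LM}) takes $\Omega(A^{1/2})$ of them, whereas geodesic acceleration takes $O(A^{2/5})$. Since $2/(2p+3)<1/(p+1)$, each further correction gives another polynomial gain of this kind.

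Part (c) explains why we changed the ratio. The theorem of reference~\cite{TS} assumes that $m(0)-m(s)$ is positive for the corrected step, and its algorithm then accepts only steps that decrease $C$. On this model, every run that it covers with the damping term $\lambda I$ takes $\Omega(A^{1/2})$ steps. A correction that cancels a large remainder necessarily looks like a bad step to the linearized model.

\section{Small-curvature assumption and relation to other methods}
\label{sec:smallcurvature}

The choice $a=-BK[u,u]$ in Assumption A is the geodesic acceleration for the unit velocity $u$, and it gives $K[u,u]+Ja=PK[u,u]$. This is the quantity that the small-curvature approximation of reference~\cite{TS} neglects. The insight that it governs the behavior of the method is due to that work and its predecessors\cite{TMS2010,TMS2011}, and Theorem 1(a) makes it quantitative. When $\kappa_\perp=0$, the assumption is a version of Deuflhard's affine covariant Lipschitz condition\cite{Deuflhard}. The Hessian bound in the proof of Lemma 1 says that each function $y\cdot r$ has the generalized smoothness of Zhang, He, Sra and Jadbabaie\cite{ZHSJ}, and the use of Gronwall's inequality is familiar from that setting.

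The assumption is insensitive to weights. Let $r=W\psi(\theta)+f(\theta)$ for an arbitrary constant matrix $W$. Suppose that on $U$ the Jacobian $\psi'$ has a right inverse $H$ with $|H|\le\mu$, that $|f'|\le b_f$, and that the second derivatives of $\psi$ and $f$ are bounded by $\kappa_\psi$ and $\kappa_f$. The choice $a=-H\psi''[u,u]$ gives $K[u,u]+Ja=f''[u,u]+f'a$. So Assumption A holds with
\[
\omega=\mu\kappa_\psi,\qquad \kappa_\perp=\kappa_f+b_f\omega,
\]
whatever $W$ is. This covers quadratic penalties for regular equality constraints, with any number of widely separated weights. From a starting point with $\psi(\theta_0)=0$, the Jacobian count of Theorem 1(a) does not depend on $W$, while the bound $\kappa R^3/\epsilon^2$ generally grows in proportion to $|W|$.

The term $\kappa_\perp R^3/\epsilon^2$ cannot be removed by any deterministic method. Carmon, Duchi, Hinder and Sidford\cite{CDHS} prove the following. For every deterministic method that observes all derivatives at its query points, and all $\ell,D,\delta>0$, there is a smooth $f$ in sufficiently high dimension, with $\ell$-Lipschitz gradient and $f(0)-\inf f\le D$, on which the method needs $\Omega(\ell D/\delta^2)$ queries to find $|\nabla f|\le\delta$. We use the one-residual reduction of reference~\cite{YG}. Take $\ell=\kappa_\perp$, $D=R/2$, $\delta=2\epsilon/R$ and $r=R+f-f(0)$. Then Assumption A holds with $a=0$, and $|g|\le\epsilon$ implies $|\nabla f|\le\delta$ because $r\ge R/2$. So $\Omega(\kappa_\perp R^3/\epsilon^2)$ evaluations are needed. Whenever $\omega\epsilon\le\kappa_\perp R$, the total evaluation count in Theorem 1(a) is therefore optimal up to the logarithm in Eq.~(\ref{eq:inner}).

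The recursion (\ref{eq:chord}) is not itself new. It is a damped form of the classical chord method. It is close to the second order corrections used in constrained optimization\cite{NW,LDWW}, and to Fan's two-step Levenberg-Marquardt method\cite{Fan}, which converges cubically near a zero under a local error bound. Our contribution is the step control and the global upper and lower bounds.

The closest earlier work on the exponents is that of Brooks\cite{Brooks}. From the width of the valley he predicted heuristically that a method of order $p$ needs about $A^{1/(p+1)}$ steps, which Theorem 2(a) establishes as a lower bound for our model. On a similar model, his measured exponents for orders one to four were $0.660$, $0.392$, $0.265$ and $0.203$, and he noted that the low orders were slower than predicted. Our values of $2/(2p+1)$ are $0.667$, $0.400$, $0.286$ and $0.222$. The agreement is close for the first two orders, where his steps are the same as ours. His damping rule and his higher corrections are different, so it is not a formal consequence of our theorems.

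Our lower bounds have limits. They treat the two factors of Eq.~(\ref{eq:main}) separately, and they do not show that the term $\omega R^2/\epsilon$ is necessary. Theorem 2 concerns the damping term $\lambda I$ and iterates that stay in the initial level set. It does not cover methods that accept large uphill moves. For instance, undamped Gauss-Newton solves the model (\ref{eq:example}) in two steps, by way of a point whose cost is of order $A^2$.

\section{Conclusion}
\label{sec:conclusion}

We have shown that geodesic acceleration provably speeds up the Levenberg-Marquardt algorithm. Once the corrected step is judged against the decrease predicted for the uncorrected one, the model decrease hypothesis of the earlier convergence theorem can be dropped, and the whole sequence of gradients tends to zero. Under the ratio test, one correction lowers the worst-case dependence on the second derivative from $\kappa^{2/3}$ to $\kappa^{2/5}$, and both exponents are sharp.

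Iterating the correction costs only logarithmically many residual evaluations per step. The number of Jacobians then depends on the derivatives of the model only through the size of the acceleration and the curvature that the acceleration cannot cancel. This gives a rigorous form of the small-curvature approximation that holds from any starting point and for residuals of any size.

\end{document}
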